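# Duality for projections onto translated cones: Bregman distances and Radon planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2003, Bauschke showed that the Bregman projection of a point $y_0$ onto a translated cone $K+x_0$ is also the point nearest to $x_0$ in a set that depends only on $K$ and $y_0$. This extended a result of Della Pietra, Della Pietra, and Lafferty.

We determine how far the distance in this theorem can be varied. We allow every continuous distance that is smooth off the diagonal, grows at a positive rate when the two points are pulled apart, and has strictly convex balls. In the plane, exactly two families satisfy the theorem: distances that are locally increasing functions of the Bregman distance of a Legendre function, and increasing functions of a single Radon norm on the whole plane. Both families are infinite-dimensional, yet there is no hybrid of the two. In higher dimensions only the first family remains. On the whole space, the same classification describes the distances whose projections onto lines exist and are quasi-nonexpansive.

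*Keywords:* Birkhoff orthogonality; Bregman distance; Bregman projection; Convex cone; Dually flat Finsler metric; Legendre function; Radon plane

## 1. Introduction

Our setting is as follows:

$$X=\mathbb R^J \text{ with } J\ge 2,\qquad U\subseteq X \text{ is nonempty, open, and convex},$$

and (Definition 2.1)

$$D:U\times U\to[0,+\infty[\ \text{ is a smooth distance.}$$

We assume no symmetry, homogeneity, translation invariance, or triangle inequality. On the diagonal, $D$ need only be continuous. The *projection* $P_R(y)$ of $y\in U$ onto a convex set $R$ is the minimizer of $D(\cdot,y)$ over $R\cap U$, if there is one.

Let $D=D_f$ be the Bregman distance of a Legendre function $f$, and let $K$ be a closed convex cone. Bauschke [1, Theorem 3.1(iv)] proved that for every $y_0\in U$ there is a set $S$ with

$$(\forall x_0\in U)\qquad P_{K+x_0}(y_0)=\operatorname*{arg\,min}_{s\in S}D(x_0,s). \tag{1}$$

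For subspaces this characterization goes back to Della Pietra et al. [6], and it underlies the convergence proofs in [3,6]. Bauschke explains why his argument needs $K$ to be a cone [1, Remark 3.4]. The other ingredient of (1) is the distance, and (1) itself does not mention $f$.

*We ask which smooth distances satisfy* (1), *when $S$ may be any set at all.*

For a norm, the question leads to the symmetry of Birkhoff orthogonality. If $J\ge3$, this symmetry forces the norm to be Euclidean [2,5,7]. In the plane, it holds for an infinite-dimensional family of norms found by Radon [12], and their distances do satisfy (1) (Proposition 2.10).

There are thus two ways to deform the Euclidean plane while keeping (1). A Bregman distance has infinitesimal balls that are ellipses and vary from point to point. A Radon norm has balls that need not be ellipses but do not vary. It is natural to look for a common extension, with Radon balls that vary.

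*Our main result, Theorem* 3.1, *shows that no smooth distance provides one: up to rescaling, these two families are the only planar solutions of* (1).

Here is the idea. Property (1) forces an increasing function of $D$ to behave near the diagonal like $L(y,x-y)=\frac12\|x-y\|_y^2$, where each $\|\cdot\|_y$ is a Radon norm. The terms of third order show that $L$ is dually flat in the sense of Shen [14]. This still allows varying non-Euclidean norms (Remark 3.3). The terms of fourth order then show that, at each point $y$, either the norm is Euclidean or its derivative with respect to $y$ vanishes.

The closest earlier results are of two kinds. Phelps [11] relates nonexpansive projections to symmetric orthogonality in normed spaces, and Kell [8] does so in metric spaces; general Bregman distances lie outside these settings. On the Bregman side, Csiszár [4] characterizes separable Bregman projections by axioms that include locality and transitivity. Wong [16] studies logarithmic divergences, which retain the Pythagorean identity, and characterizes their geometry. Non-Euclidean Radon planes lie outside both frameworks. They have no Riemannian second-order term and no Pythagorean identity (Remark 3.2). Our alternative resembles Szabó's theorem that a Berwald surface is Riemannian or locally Minkowskian [15], but we neither assume the Berwald property nor use that theorem.

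Notation from convex analysis follows [13]. "Smooth" means $C^\infty$, and $\nabla_1,\nabla_2$ denote the gradients in the two arguments of a distance.

Section 2 sets up the definitions and verifies (1) for the two families. Section 3 contains the planar classification. Section 4 deduces the result in higher dimensions and discusses the hypotheses.

## 2. A tool box

### 2.1. Smooth distance and projection

**Definition 2.1** (Smooth distance). A function $D:U\times U\to[0,+\infty[$ is a *smooth distance* if:

- (D1) $D$ is continuous, vanishes exactly on the diagonal, and is smooth off the diagonal;
- (D2) $\langle\nabla_1D(x,y),x-y\rangle>0$ and $\langle\nabla_2D(x,y),y-x\rangle>0$ whenever $x\ne y$;
- (D3) $D(z,y)<\max\{D(x,y),D(x',y)\}$ whenever $x\neq x'$ and $z\in\,]x,x'[$.

By (D3), projections onto convex sets are unique when they exist.

**Lemma 2.2.** *Let $D$ be a smooth distance.*

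(i) *If $z\ne y$ and $u\neq0$, then $z=P_{z+\mathbb Ru}(y)$ if and only if $\langle\nabla_1D(z,y),u\rangle=0$.*

(ii) *If projections onto all lines $R$ meeting $U$ exist, then $P_R(y)$ is continuous in $(R,y)$.*

**Proof.** (i) Necessity is clear. Suppose $D(z',y)<D(z,y)$. The same holds for all $z''$ near $z'$, so (D3) gives $\langle\nabla_1D(z,y),z''-z\rangle\le0$ for these points. The gradient is nonzero, so $\langle\nabla_1D(z,y),z'-z\rangle<0$. This proves sufficiency.

(ii) Let $R_n\to R$, $y_n\to y$, and $z=P_R(y)$. Choose $z_n\in R_n$ with $z_n\to z$. Suppose $|P_{R_n}(y_n)-z_n|\ge\varepsilon$ along a subsequence, for some small $\varepsilon>0$. Let $w_n$ be the point of $[z_n,P_{R_n}(y_n)]$ at distance $\varepsilon$ from $z_n$. Then $D(w_n,y_n)\le D(z_n,y_n)$. A cluster point of $(w_n)$ is therefore a second minimizer of $D(\cdot,y)$ on $R\cap U$, which is impossible. □

**Definition 2.3** (Duality). Let $K$ be a closed convex cone. We say that $D$ *admits duality for $K$* if for every $y_0\in U$ there is a set $S\subseteq U$ with the following property. For every $x_0\in U$, the projection $P_{K+x_0}(y_0)$ exists and is the unique minimizer of $D(x_0,\cdot)$ over $S$.

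### 2.2. Bregman distance and rescaling

For a Legendre function $f$ [13, Section 26], let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Write $K^\oplus=\{x^*:\inf\langle x^*,K\rangle\ge0\}$.

**Fact 2.4** ([1, Fact 2.5 and Theorem 3.1]). *Let $f$ be Legendre with $\operatorname{int}\operatorname{dom}f=U$. Then $D_f(x,y)=D_{f^*}(\nabla f(y),\nabla f(x))$ on $U\times U$. Moreover, $D_f$ admits duality for every closed convex cone $K$, with*

$$S=\nabla f^*\big((K^\oplus+\nabla f(y_0))\cap\operatorname{int}\operatorname{dom}f^*\big).$$

We call such a function $f$ *regular* if it is smooth on $U$ with positive definite Hessian.

**Definition 2.5** (Rescaling). $D$ is a *rescaling* of $D_0$ if, off the diagonal, $dD=m\,dD_0$ for a positive function $m$. In other words, $D$ is locally a smooth function of $D_0$ with positive derivative.

**Lemma 2.6.** *Let the smooth distance $D$ be a rescaling of $D_f$, where $f$ is a regular Legendre function.*

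(i) *$D$ admits duality for every closed convex cone.*

(ii) *If $\operatorname{dom}f$ or $\operatorname{dom}f^*$ is open, then $D=\varphi\circ D_f$ for a strictly increasing function $\varphi$.*

**Proof.** (i) Take $S$ from Fact 2.4, and let $\bar x$ be the Bregman projection of $y_0$ onto $K+x_0$. Along a segment in $(K+x_0)\cap U$ that starts at $\bar x$, the function $D_f(\cdot,y_0)$ has positive derivative after the starting point. Hence so does $D(\cdot,y_0)$, and $\bar x$ is also the projection for $D$.

For $s\in S\setminus\{\bar x\}$, the path $s_t=\nabla f^*((1-t)\nabla f(\bar x)+t\nabla f(s))$, $0\le t\le1$, lies in $S$. By Fact 2.4, $D_f(x_0,s_t)$ is strictly convex in $t$ and minimal at $t=0$. As before, $D(x_0,\bar x)<D(x_0,s)$.

(ii) Suppose $\operatorname{dom}f$ is open, and let $c>0$. The sublevel sets of $D_f(\cdot,y)$ are compact subsets of $U$, so each ray from $y$ contains exactly one $x$ with $D_f(x,y)=c$. The hypersurface $\{D_f=c\}$ is thus a continuous image of the product of $U$ and the unit sphere. It is connected, so $D$ is constant on it. Monotonicity of $\varphi$ follows from (D2). If $\operatorname{dom}f^*$ is open, argue in the same way with $D_{f^*}$. □

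Some hypothesis is needed in (ii); see Example 4.5.

### 2.3. Radon norm

**Definition 2.7** (Radon norm). In a normed space, $v$ is *Birkhoff orthogonal* to $u$, written $v\dashv u$, if $\|v+tu\|\ge\|v\|$ for all $t\in\mathbb R$. A norm on the plane is a *Radon norm* if this relation is symmetric.

We call a norm *regular* if $\frac12\|\cdot\|^2$ is smooth with positive definite Hessian away from $0$, and we write $N=\nabla\frac12\|\cdot\|^2$. Then $v\dashv u$ means $\langle N(v),u\rangle=0$. For background on Radon norms, see [9].

**Fact 2.8** ([2,5,7]). *A real normed space of dimension at least three in which Birkhoff orthogonality is symmetric is an inner product space.*

The next example is Radon's construction [12].

**Example 2.9.** Let $\chi\ne0$ be smooth and $\pi$-periodic, with support in $]0,\pi/2[$ modulo $\pi$. For small $\varepsilon>0$, the function $n(v)=|v|(1+\varepsilon\chi(\arg v))$ is a regular norm on $\mathbb R^2$. Let $n_*$ be its dual norm and $Q$ the rotation by $\pi/2$. Put

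$$\|v\|=\begin{cases}n(v)&\text{if }v_1v_2\ge0,\\ n_*(Qv)&\text{if }v_1v_2\le0.\end{cases}$$

Both pieces equal $|v|$ near the axes, so this is a regular non-Euclidean norm. Its gradient map preserves each quadrant. The dual norm can therefore be computed quadrant by quadrant, and it equals $\|Q\,\cdot\|$. It follows that $v\dashv u$ if and only if $|\det(v,u)|=\|v\|\|u\|$. This condition is symmetric, so the norm is Radon.

**Proposition 2.10** (Duality in a Radon plane). *Let $\|\cdot\|$ be a regular Radon norm on $U=\mathbb R^2$, and let $\varphi$ be strictly increasing. Then $\varphi(\|x-y\|)$ admits duality for every closed convex cone $K$, with $S=y_0+N^{-1}(K^\oplus)$.*

**Proof.** Fix $v\ne0$. The functions $u\mapsto\langle N(v),u\rangle$ and $u\mapsto\langle N(u),v\rangle$ are continuous and odd. They vanish on the same line and are positive at $v$. Hence they always have the same sign.

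We may assume that $y_0=0$. Let $\bar x=P_{K+x_0}(0)$ and $k=\bar x-x_0\in K$. The optimality conditions are $N(\bar x)\in K^\oplus$ and $\langle N(\bar x),k\rangle=0$. So $\bar x\in S$ and $\langle N(k),\bar x\rangle=0$. For $s\in S$ we have $\langle N(s),k\rangle\ge0$, and hence $\langle N(k),s\rangle\ge0$. If $s\ne\bar x$, strict convexity gives

$$\tfrac12\|s-x_0\|^2>\tfrac12\|k\|^2+\langle N(k),s-\bar x\rangle\ge\tfrac12\|\bar x-x_0\|^2. \qquad\square$$

## 3. Duality in the plane

In this section:

- $X=\mathbb R^2$, and $U\subseteq X$ is nonempty, open, and convex;
- $D$ is a smooth distance on $U$;
- $e(\theta)=(\cos\theta,\sin\theta)$ and $e'(\theta)=(-\sin\theta,\cos\theta)$.

**Theorem 3.1** (Duality in the plane). *The following are equivalent.*

(i) *$D$ admits duality for every closed convex cone.*

(ii) *$D$ satisfies Definition* 2.3 *for every one-dimensional subspace, with "the unique minimizer" weakened to "a minimizer".*

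(iii) *One of the following holds:*

- (a) *$D$ is a rescaling of $D_f$, for a regular Legendre function $f$ with $\operatorname{int}\operatorname{dom}f=U$;*
- (b) *$U=X$ and $D(x,y)=\varphi(\|x-y\|)$, for a regular Radon norm and a strictly increasing function $\varphi$.*

**Proof.** Lemma 2.6 and Proposition 2.10 give (iii)⇒(i), and (i)⇒(ii) is trivial. From now on, assume (ii).

*Step 1: The dual sets contain integral curves.* We construct a smooth function $\rho:U\times\mathbb R\to\mathbb R$ with

$$\theta<\rho(y,\theta)<\theta+\pi,\qquad \rho(y,\theta+\pi)=\rho(y,\theta)+\pi,$$

such that

$$\langle\nabla_2D(y+te(\theta),y),\,e(\rho(y,\theta))\rangle=0\qquad(t\ne0). \tag{2}$$

If $u$ is a nonzero multiple of $e(\theta)$, we call the maximal integral curves of $z\mapsto e(\rho(z,\theta))$ the *$u$-curves*. We also show that, for $x\ne y$,

$$\langle\nabla_1D(x,y),u\rangle=0\iff x\text{ and }y\text{ lie on the same }u\text{-curve}. \tag{3}$$

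Fix $y$ and $u=e(\theta)$, and write points as $s\,e'(\theta)+h\,u$. By Lemma 2.2(ii), the projections of $y$ onto the lines parallel to $u$ form the graph $\Gamma$ of a continuous function $h(s)$. It is defined for every value that $s$ takes on $U$. We have $y\in\Gamma\subseteq S$, where $S$ is the set given by (ii).

Let $z\in\Gamma$, and let $x^\pm=z\pm t^\pm u\in U$ with $t^\pm>0$. By (D2), the $u$-components of $\nabla_2D(x^+,z)$ and $\nabla_2D(x^-,z)$ are negative and positive, respectively. Let $k^\pm$ be the slopes $dh/ds$ of the lines perpendicular to these gradients. Since $z$ minimizes both functions $D(x^\pm,\cdot)$ on $\Gamma$, increments along $\Gamma$ at $z$ satisfy

$$k^-\Delta s-o(|\Delta s|+|\Delta h|)\le\Delta h\le k^+\Delta s+o(|\Delta s|+|\Delta h|).$$

Thus $\Delta h=O(\Delta s)$. Using both signs of $\Delta s$, we find that $k^+=k^-$ and that $\Gamma$ is differentiable at $z$ with this slope.

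The points $x^+$ and $x^-$ were chosen independently, so the slope depends only on $(z,\theta)$. Every $z\in U$ occurs, as we may take $y=z$. This defines $\rho$ and proves (2), which in turn shows that $\rho$ is smooth. Each $\Gamma$ is a maximal integral curve, so (3) follows from Lemma 2.2(i).

We record one consequence. Every $u$-curve is a graph over the direction perpendicular to $u$. On compact subsets of $U$, the derivatives of these graphs are bounded uniformly in $u$. So the arc joining two nearby points of a $u$-curve is short, with uniformly bounded derivatives.

*Step 2: $\partial_\theta\rho>0$.* Since $\rho(y,\theta+\pi)=\rho(y,\theta)+\pi$, it suffices to rule out $\partial_\theta\rho(y,\theta)=0$. Suppose this holds, and let $x=y+te(\theta)$ with $t>0$ small. Choose $u=e(\omega)$ perpendicular to $\nabla_1D(x,y)$. Put

$$\xi=e(\rho(y,\theta)),\qquad\eta=e(\rho(y,\omega)),$$

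and let $\ell$ be the differential at $y$ of the function $y'\mapsto\langle\nabla_1D(x,y'),u\rangle$.

Differentiating (2) with respect to $x$ in the direction $u$ gives $\ell(\xi)=0$. By (3), $\ell(\eta)=0$.

Moreover, $\ell\ne0$. To see this, choose a point $y(\omega')$ on the $e(\omega')$-curve through $x$, smoothly in $\omega'$ and with $y(\omega)=y$. Differentiating $\langle\nabla_1D(x,y(\omega')),e(\omega')\rangle=0$ gives

$$\ell(\dot y(\omega))=-\langle\nabla_1D(x,y),e'(\omega)\rangle\ne0.$$

Hence $\xi$ and $\eta$ are parallel.

But $\eta$ is tangent at $y$ to a $u$-curve through $x$, so the line $\mathbb R\eta$ tends to $\mathbb Re(\theta)$ as $t\to0$. Thus $\xi$ is parallel to $e(\theta)$, contrary to $\theta<\rho<\theta+\pi$.

*Step 3: Regularity at the diagonal.* Write $x=y+re(\theta)$ and regard $D$ as a continuous function on

$$B=\{(y,\theta,r):y\in U,\ \theta\in\mathbb R/2\pi\mathbb Z,\ r\ge0,\ y+re(\theta)\in U\}.$$

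This is a manifold with connected boundary $B_0=\{r=0\}$. For $r>0$, (D2) allows us to define $p$ and $q$ by

$$\langle\nabla_1D,\,pe(\theta)+e'(\theta)\rangle=0,\qquad\langle\nabla_2D,\,qe(\theta)+e'(\theta)\rangle=0.$$

By (2), $q=\cot(\rho(y,\theta)-\theta)$, which is smooth on $B$.

The function $p$ also extends smoothly to $B$. Following the $e(\omega)$-curve from $y$ for time $s$ leads to a point $y+s\,w(y,\omega,s)$, where $w$ is smooth and $w(y,\omega,0)=e(\rho(y,\omega))$. Consider the map

$$(y,\omega,s)\mapsto(y,\arg w,s|w|).$$

By Step 2, it is a local diffeomorphism at $s=0$ and maps $\{s=0\}$ onto $B_0$. So $\omega$ is a smooth function of $(y,\theta,r)$ near $B_0$, with $\rho(y,\omega)=\theta$ on $B_0$. By (3), $p=\cot(\omega-\theta)$, as required.

Consider the smooth vector fields

$$V=\partial_\theta+rp\,\partial_r,\qquad W=\partial_\theta+rq\,\partial_r-r(qe+e')\cdot\partial_y .$$

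The field $V$ moves only $x$, and $W$ moves only $y$. Both annihilate $D$ where $r>0$. Hence so does

$$Z=(V-W)/r=(p-q)\,\partial_r+(qe+e')\cdot\partial_y,$$

which is smooth on all of $B$.

If $p\ne q$ at a point of $B_0$, then a trajectory of $Z$ or $-Z$ starts there and enters $\{r>0\}$. By continuity, $D$ vanishes along it, contrary to (D1). So $p=q$ on $B_0$, which means that

$$\rho(y,\rho(y,\theta))\equiv\theta\pmod\pi. \tag{4}$$

Thus $V$, $Z$, and $[V,Z]$ are tangent to $B_0$, and their local flows preserve $D$. On $B_0$ we have $V=\partial_\theta$, while $Z$ is a nonzero multiple of $e(\rho)\cdot\partial_y$. By Step 2, the three fields form a frame of $B_0$.

Fix $(y_0,\theta_0)$. Call a function $\psi$ with $\psi(0)=0$ *admissible for the ray* $(y_0,e(\theta_0))$ if

$$s\mapsto\psi\big(D(y_0+se(\theta_0),y_0)\big)$$

is smooth with positive derivative on some interval $[0,\varepsilon[$. By (D2), the inverse of $s\mapsto D(y_0+se(\theta_0),y_0)$ is admissible. For any admissible $\psi$, we claim that

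$$\delta:=\psi\circ D\text{ is smooth near }B_0,\text{ and }\partial_r\delta>0\text{ on }B_0. \tag{5}$$

Indeed, applying the three flows to $(y_0,\theta_0,s)$ for times $t_1,t_2,t_3$ gives a chart $(t_1,t_2,t_3,s)$ of $B$ in which $\delta$ depends only on $s$. This proves (5) near $(y_0,\theta_0,0)$. The flows carry the property to all of $B_0$, because $B_0$ is connected and the fields form a frame.

*Step 4: A Radon norm at each point.* Put $E=\frac12\delta^2$. By (5),

$$E(y+v,y)=L(y,v)+r^3\cdot(\text{a smooth function of }(y,\theta,r)),\qquad v=re(\theta).$$

Here $L$ is positively homogeneous of degree two in $v$, and it is positive and smooth for $v\ne0$.

We write $L_y,L_v$ for the partial gradients and put the directions of higher derivatives in square brackets. For instance, $L_{yv}[w,w']$ is the derivative in $y$ along $w$ and in $v$ along $w'$. At the pair $(y+v,y)$,

$$\nabla_1E=L_v+O(|v|^2),\qquad\nabla_1E+\nabla_2E=L_y+O(|v|^3). \tag{6}$$

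By (2) and (6), the curve $\{L(y,\cdot)=\frac12\}$ has tangent $e(\rho(y,\theta))$ at polar angle $\theta$. By Step 2, it is convex with positive curvature. The $2\pi$-periodic function $\log L(y,e(\theta))$ has the $\pi$-periodic derivative $-2q$, so it is itself $\pi$-periodic. Hence

$$L(y,v)=\tfrac12\|v\|_y^2$$

for a regular norm $\|\cdot\|_y$, and this norm is Radon by (4). Write $\dashv_y$ for its orthogonality relation. Every $u$-curve $\gamma$ satisfies $u\dashv_\gamma\gamma'$. By symmetry,

$$\langle L_v(\gamma,\gamma'),u\rangle=0. \tag{7}$$

*Step 5: The terms of third order.* We show that, at every $(y,v)$ with $v\ne0$,

$$L_{yv}[v,w]=2\langle L_y,w\rangle\qquad(w\in X). \tag{8}$$

This is Shen's equation for a dually flat Finsler metric [14].

For $w=v$, it is Euler's identity. So let $w=u$, where $u\ne0$ and $v\dashv_yu$. For small $t>0$, choose $k_t$ so that $u_t=u-k_tv$ is perpendicular to $\nabla_1E(y+tv,y)$. By (2), $\langle\nabla_2E(y+tv,y),u\rangle=0$. So (6) gives

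$$\langle\nabla_1E,u\rangle=t^2\langle L_y,u\rangle+O(t^3),\qquad\langle\nabla_1E,v\rangle=2tL+O(t^2),$$

and therefore $2Lk_t=t\langle L_y,u\rangle+O(t^2)$.

By (3), an arc of a $u_t$-curve joins $y$ to $y+tv$. Its midpoint is $y+\frac t2v+O(t^2)$, and its tangent there has direction $v+O(t^2)$. Now (7) yields

$$0=\tfrac t2L_{yv}[v,u]-2Lk_t+O(t^2)=\tfrac t2\big(L_{yv}[v,u]-2\langle L_y,u\rangle\big)+O(t^2).$$

This proves (8).

Put $\Lambda(y,v)=\frac13\langle L_y,v\rangle$. By (8), $\Lambda_v=L_y$, so the form $L_{yv}$ is symmetric. Differentiating (8) in $v$ then gives

$$L_{yvv}[v,w,w']=L_{yv}[w,w']. \tag{9}$$

With $v=x-y$, define

$$D_0(x,y)=2\int_0^1(1-t)L(y+tv,v)\,dt. \tag{10}$$

Along the segment, (8) reads $\frac d{dt}L_v=2L_y$. Differentiation under the integral sign therefore gives

$$\nabla_1D_0=\int_0^1\Big(t(1-t)\tfrac d{dt}L_v+2(1-t)L_v\Big)dt,\qquad\nabla_2D_0=\int_0^1\tfrac d{dt}\big((1-t)^2L_v\big)dt.$$

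After an integration by parts, we obtain

$$\nabla_1D_0(x,y)=\int_0^1L_v(y+tv,v)\,dt,\qquad\nabla_2D_0(x,y)=-L_v(y,v). \tag{11}$$

In particular, $\nabla_2D_0$ is parallel to $\nabla_2D$. Since $L_v$ is odd in $v$, we also have $\nabla_1D_0(y,x)=-\nabla_1D_0(x,y)$.

*Step 6: The terms of fourth order.* We show that, for nonzero $v,u$ with $v\dashv_zu$,

$$L_{vvv}(z,v)[u,u,u]\cdot\langle L_y(z,v),u\rangle^2=0. \tag{12}$$

Let $\gamma$ be the $u$-curve with $\gamma(0)=z$, parametrized smoothly with $\gamma'(0)=v$. For small $s>0$, we compute

$$I(s)=\langle\nabla_1D_0(\gamma(s),\gamma(-s)),u\rangle$$

in two ways.

By (5), we may use $(x,\theta,\delta)$ as coordinates on $B$ near the circle $\{y=z,\ r=0\}$. The function $D_0$ is smooth on $B$. It does not depend on $\theta$ in these coordinates, because $\nabla_2D_0$ is parallel to $\nabla_2D$. As $D_0-E=O(r^3)$, there are smooth functions $g,\tilde g$ with

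$$D_0=\tfrac12\delta^2+g(x)\delta^3+\tilde g(x,\delta)\delta^4.$$

At both pairs $(\gamma(s),\gamma(-s))$ and $(\gamma(-s),\gamma(s))$ we have $\langle\nabla_1\delta,u\rangle=0$ by (3), and $\delta=2s\|v\|_z+O(s^2)$. At both pairs, therefore,

$$\langle\nabla_1D_0,u\rangle=8s^3\|v\|_z^3\langle\nabla g(z),u\rangle+O(s^4).$$

The two left-hand sides are $I(s)$ and $-I(s)$. Hence $I(s)=O(s^4)$.

For the second computation, put

$$A(y,w)=\langle L_v(y,w),u\rangle,\qquad\kappa=\gamma''(0),\qquad j=\gamma'''(0).$$

Derivatives of $A$ and $L$ are evaluated at $(z,v)$. By (7), $A(\gamma,\gamma')=0$. Differentiating once and twice gives

$$A_y[v]+A_w[\kappa]=0, \tag{13}$$

$$A_{yy}[v,v]+2A_{yw}[v,\kappa]+A_{ww}[\kappa,\kappa]+A_y[\kappa]+A_w[j]=0. \tag{14}$$

The chord from $\gamma(-s)$ to $\gamma(s)$ is $t\mapsto z_s+tw_s$, $|t|\le s$, where

$$z_s=z+\tfrac12s^2\kappa+O(s^4),\qquad w_s=v+\tfrac16s^2j+O(s^4).$$

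Using (11), Taylor's formula, and then (14), we get

$$\begin{aligned}I(s)&=\int_{-s}^sA(z_s+tw_s,w_s)\,dt\\&=\tfrac13s^3\big(3A_y[\kappa]+A_w[j]+A_{yy}[v,v]\big)+O(s^4)\\&=\tfrac13s^3\big(2A_y[\kappa]-2A_{yw}[v,\kappa]-A_{ww}[\kappa,\kappa]\big)+O(s^4).\end{aligned}$$

The first two terms cancel by (9). Since $I(s)=O(s^4)$, it follows that $L_{vvv}[\kappa,\kappa,u]=0$.

Write $\kappa=\kappa_1v+\kappa_2u$. By homogeneity, $L_{vvv}[v,\cdot,\cdot]=0$, so $\kappa_2^2L_{vvv}[u,u,u]=0$. Also $L_{vv}[v,u]=\langle L_v,u\rangle=0$, so (13) and (8) give $\kappa_2L_{vv}[u,u]=-2\langle L_y,u\rangle$. This proves (12).

*Step 7: At each point, the norm is Euclidean or stationary.* Fix $y$ and suppress it from the notation. Let $v(\tau)$ traverse the unit circle of $\|\cdot\|_y$ counterclockwise, at unit speed in that norm, and put $u=v'$. Then $u$ is a unit vector with $v\dashv u$. By symmetry, the tangent to the unit circle at $u$ is parallel to $v$. So

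$$v'=u,\qquad u'=-\lambda v$$

for a smooth function $\lambda$. Differentiating $\langle L_v(v),u\rangle=0$ twice gives

$$\lambda=L_{vv}(v)[u,u]>0,\qquad\lambda'=L_{vvv}(v)[u,u,u].$$

Write $u(\tau)=v(\sigma(\tau))$; then $u(\sigma(\tau))=-v(\tau)$. Differentiating these two identities gives $\sigma'=\lambda$ and

$$\lambda(\sigma(\tau))\,\lambda(\tau)=1. \tag{15}$$

The determinant $\det(v,u)$ is constant in $\tau$. Call it $1/\mu(y)$; the function $\mu$ is smooth and positive. Since $u\dashv v$, we have $\|\alpha v+\beta u\|\ge|\beta|$. This gives the classical inequality for Radon norms (see [9]):

$$\mu(y)\,|\det(w,w')|\le\|w\|_y\|w'\|_y\qquad(w,w'\in X).$$

It holds at every point of $U$, and at $y$ it is an equality for $(w,w')=(v(\tau),u(\tau))$. So the function $y'\mapsto\|v(\tau)\|_{y'}\|u(\tau)\|_{y'}/\mu(y')$ is minimal at $y'=y$. Its logarithmic derivative gives

$$L_y(v(\tau))+L_y(u(\tau))=c\quad\text{for all }\tau,\qquad c:=\nabla\log\mu(y). \tag{16}$$

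Put $a=\Lambda(v)$ and $b=\Lambda(u)$. Since $\Lambda_v=L_y$, we have

$$a'=\langle L_y(v),u\rangle,\qquad b'=-\lambda\langle L_y(u),v\rangle.$$

Pairing (16) with $u$ and with $v$ gives

$$a'+3b=\langle c,u\rangle,\qquad 3a-b'/\lambda=\langle c,v\rangle. \tag{17}$$

Suppose that $\|\cdot\|_y$ is not Euclidean, that is, not induced by an inner product. Since $v''=-\lambda v$, the function $\lambda$ is not constant. Let $\mathcal I$ be an open interval on which $\lambda'\ne0$. By (15), $\lambda'\ne0$ on $\sigma(\mathcal I)$ as well. Applying (12) at $v(\tau)$ and at $u(\tau)$ gives $a'=b'=0$ on $\mathcal I$.

By (17), $\langle c,v\rangle=3a$ is then constant on $\mathcal I$. Differentiating twice gives $\langle c,u\rangle=\langle c,v\rangle=0$. Hence $c=0$, and $a=b=0$ on $\mathcal I$. But now (17) is a homogeneous linear system of differential equations, so $a$ and $b$ vanish for all $\tau$. Thus $\Lambda(y,\cdot)=0$, and therefore $L_y(y,\cdot)=0$.

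The set of points at which the norm is not Euclidean is open. We have just shown that the norm is constant on each of its components, so each component is also closed in $U$. As $U$ is connected, there are two cases:

- (α) $L(y,v)=\frac12\langle G(y)v,v\rangle$ for a smooth field $G$ of positive definite symmetric matrices;
- (β) $L(y,v)=\frac12\|v\|^2$ for one regular Radon norm.

*Step 8: $D$ is a rescaling of $D_0$.* In case (α), the symmetry of $L_{yv}$ says that $\partial_iG_{jk}$ is totally symmetric. Since $U$ is convex, $G=\nabla^2f$ for a smooth function $f$ on $U$. By (10), $D_0=D_f$, and by (7), $\langle\nabla f,u\rangle$ is constant on each $u$-curve.

In case (β), $D_0(x,y)=\frac12\|x-y\|^2$, and the $u$-curves are straight, with direction Birkhoff orthogonal to $u$.

In both cases, (3) shows that $\nabla_1D$ is parallel to $\nabla_1D_0$. Together with (11) and (D2), this gives

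$$\nabla_1D=m_1\nabla_1D_0,\qquad\nabla_2D=m_2\nabla_2D_0,\qquad m_1,m_2>0,$$

off the diagonal. We must show that $m_1=m_2$.

In the coordinates $(x,y)$, write $V=(u,0)$ and $W=(0,\xi)$. Both fields annihilate $D$ and $D_0$, and hence so does $[V,W]$. The first component of $[V,W]$ is $-Wu$. Therefore

$$(m_1-m_2)\langle\nabla_1D_0,Wu\rangle=0.$$

Differentiating $\langle\nabla_1D_0,u\rangle=0$ along $W$ and using (11), we find

$$\langle\nabla_1D_0,Wu\rangle=L_{vv}(y,x-y)[u,\xi].$$

The functional $L_{vv}(y,x-y)[\cdot,\xi]$ has kernel $\mathbb R(x-y)$. By (D2), this kernel does not contain $u$. So $m_1=m_2$.

*Step 9: The domain.* Suppose that $U\ne X$. For $\hat x\in\operatorname{bdry}U$, call $u$ *inward* if $\hat x+tu\in U$ for small $t>0$. All but countably many boundary points have a unique supporting line. At such a point, the inward directions form an open half-plane.

If $u$ is inward and $y\in U$, then by Step 1 the $u$-curve through $y$ contains a point $z=\hat x+tu$ with $t>0$.

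In case (β), this gives $\langle N(u),y-\hat x\rangle=t\|u\|^2>0$ for all $y\in U$. Choose $\hat x$ with a unique supporting line. Then $N(u)$ is perpendicular to that line for every inward $u$, which is impossible. So $U=X$. The level sets of $\|x-y\|$ in $X\times X$ are connected, and (b) follows.

In case (α), extend $f$ to a lower semicontinuous convex function on $X$, equal to $+\infty$ outside $\operatorname{cl}U$. By [13, Theorem 26.1], $f$ is Legendre provided it has no subgradient at any boundary point of $U$. If $x^*\in\partial f(\hat x)$, then monotonicity gives

$$\langle\nabla f(y),u\rangle=\langle\nabla f(z),u\rangle\ge\langle x^*,u\rangle\qquad(y\in U,\ u\text{ inward at }\hat x). \tag{18}$$

If $\hat x$ has a unique supporting line, (18) confines $\nabla f(U)$ to a half-line. This is impossible, since $\nabla^2f$ is positive definite.

For any other $\hat x$, fix an inward $u$. As $-u$ is not a recession direction of $U$, every line parallel to $u$ that meets $U$ enters it at a boundary point. One of these uncountably many points, say $\tilde x$, has a unique supporting line. By (18), $\langle\nabla f,u\rangle$ is bounded below on $U$. So $f(\tilde x)$ and the directional derivative $f'(\tilde x;u)$ are finite. By [13, Theorem 23.3], $\partial f(\tilde x)\ne\emptyset$, which we have just excluded. Hence $f$ is Legendre, and (a) holds. □

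**Remark 3.2** (Duality without Pythagoras). Bauschke's theorem also contains the identity $D(x_0,y_0)=D(x_0,\bar x)+D(\bar x,y_0)$, where $\bar x=P_{K+x_0}(y_0)$. This part does not extend to a non-Euclidean Radon plane. With $v,u,\lambda$ as in Step 7, it would give

$$\varphi(|t|)=\varphi(\|v+tu\|)-\varphi(1)=\tfrac12\varphi'(1)\lambda t^2+o(t^2).$$

So $\lambda$ would be constant. The dual characterization (1) can therefore hold when no rescaling of the distance satisfies the Pythagorean identity.

**Remark 3.3** (Step 6 cannot be omitted). There are fields of non-Euclidean Radon norms that satisfy (8) and do vary. On the half-plane $\{y_2>0\}$, let $\Phi(y)=(y_1/y_2,1/y_2)$. With the norm of Example 2.9, put

$$L(y,v)=\tfrac12y_2\|\Phi'(y)v\|^2,\qquad H(x,y)=\tfrac12x_2\|\Phi(x)-\Phi(y)\|^2.$$

Since $\Phi(x)-\Phi(y)=(y_2/x_2)\Phi'(y)(x-y)$, we have

$$H(x,y)=(y_2/x_2)L(y,x-y),\qquad\nabla_2H(x,y)=-L_v(y,x-y).$$

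Comparing the terms of degree two in the last identity shows that $L_y$ is the $v$-gradient of $-(v_2/y_2)L$. Euler's identity then gives (8).

## 4. Duality in every dimension

We return to the general setting:

- $X=\mathbb R^J$ with $J\ge2$, and $D$ is a smooth distance on $U\subseteq X$.

Conditions (i), (ii), and (a) of Theorem 3.1 make sense for every $J$. In higher dimensions, the classification follows by taking plane sections.

**Corollary 4.1.** *If $J\ge3$, then conditions* (i), (ii), *and* (a) *of Theorem* 3.1 *are equivalent.*

**Proof.** By Lemma 2.6, only (ii)⇒(a) needs proof. The restriction of $D$ to a plane $\Pi$ meeting $U$ is a smooth distance. It satisfies (ii), with $S\cap\Pi$ in place of $S$.

Choose $\psi$ admissible for one ray. By (5), $\psi$ is admissible for every ray coplanar with that one, and hence, in two steps, for every ray. So

$$L(y,v)=\lim_{t\to0^+}\frac{\psi(D(y+tv,y))^2}{2t^2}$$

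is defined on $U\times X$, and it restricts on each plane to the function of Step 4. Thus $\sqrt{2L(y,\cdot)}$ is a norm with symmetric Birkhoff orthogonality. By Fact 2.8, $L(y,v)=\frac12\langle G(y)v,v\rangle$, so every plane falls under case (α).

Define $D_0$ by (10), fix $y_0\in U$, and put $f=D_0(\cdot,y_0)$. Apply (11) in a plane containing $x,y,y_0$. With $z_t=y_0+t(y-y_0)$, we get

$$D_0(x,y)-f(x)=-\int_0^1\langle G(z_t)(x-z_t),y-y_0\rangle\,dt,$$

which is affine in $x$. On each plane, $f$ therefore differs by an affine function from the regular Legendre function of Steps 8 and 9. It follows that $f$ is strictly convex and differentiable on $U$, with infinite slope along every segment that ends on the boundary. So its lower semicontinuous extension is Legendre [13, Theorem 25.2 and Lemma 26.2]. Since $D_0(\cdot,y)$ attains its minimum $0$ at $y$, we have $D_0=D_f$.

For every plane $\Pi$ through $x\ne y$, Step 8 gives $dD=m\,dD_f$ along $\Pi\times\Pi$ at $(x,y)$. The factor $m>0$ is determined on the line through $x$ and $y$, so it does not depend on $\Pi$. In particular, $\nabla_1D=m\nabla_1D_f$. Thus $D_f(\cdot,y)$ is locally a function of $D(\cdot,y)$, and restriction to that line shows that this function is smooth. Hence $f$ is regular. Finally, the tangent spaces of the sets $\Pi\times\Pi$ span $X\times X$, so $dD=m\,dD_f$. □

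On the whole space, the set $S$ can be dispensed with.

**Corollary 4.2** (Quasi-nonexpansive projections). *Let $D$ be a smooth distance on $U=X$. The following are equivalent.*

(i) *For every line $R$ and every $y\in X$, the projection $P_R(y)$ exists, and*

$$(\forall x\in R)\qquad D(x,P_R(y))\le D(x,y). \tag{19}$$

(ii) *For some strictly increasing $\varphi$, either $D=\varphi\circ D_f$ with $f$ a regular Legendre function on $X$, or $J=2$ and $D(x,y)=\varphi(\|x-y\|)$ with a regular Radon norm.*

**Proof.** Under (ii), duality holds for lines. Taking $x_0=y_0$ in (1) shows that $y_0\in S$, and (19) follows.

Assume (i). Let $R_1,\dots,R_k$ be lines parallel to $u$, and let $y\in R_k$. We claim that

$$P_{R_k}\cdots P_{R_1}(y)=y. \tag{20}$$

Fix a point on each $R_i$. For $x=y+tu$ with $|t|$ large, replace $R_i$ by the line through that point and $x$; this leaves $R_k$ unchanged. Let $y_t\in R_k$ be the image of $y$ under the new projections. By (19), $D(x,y_t)\le D(x,y)$. By (D2), $y_t-y$ is therefore a nonnegative multiple of $tu$. Letting $t\to+\infty$ and $t\to-\infty$, we obtain (20) from Lemma 2.2(ii).

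Now let $S$ be the set of projections of $y_0$ onto the lines parallel to $u$, and let $z,s\in S$. By (20) with $k=2$, we have $P_{y_0+\mathbb Ru}(z)=y_0$. By (20) with $k=3$, applied to the chain $z\mapsto y_0\mapsto s\mapsto P_{z+\mathbb Ru}(s)$, we have $P_{z+\mathbb Ru}(s)=z$. So (19) gives $D(x_0,z)\le D(x_0,s)$ for every $x_0\in z+\mathbb Ru$.

This is condition (ii) of Theorem 3.1. Now apply that theorem or Corollary 4.1, together with Lemma 2.6(ii). □

**Remark 4.3** (Proper domains). Corollary 4.2 needs $U=X$. Let $f$ be the negative entropy on the positive quadrant $U\subseteq\mathbb R^2$, and put

$$w(x)=1+x_1,\qquad D(x,y)=D_f(x,y)/w(x).$$

Scaled Bregman distances of this kind appear in [10]. Here (D3) holds because $D_f(\cdot,y)-cw$ is strictly convex for every $c$. Also

$$w(x)\langle\nabla_1D(x,y),x-y\rangle=D_f(y,x)+D(x,y)w(y)>0\qquad(x\ne y),$$

so $D$ is a smooth distance.

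Let $R$ be a line meeting $U$. By coercivity, $D(\cdot,y)$ attains its minimum $c$ over $R\cap\operatorname{cl}U$ at some point $z$. This point also minimizes $D_f(\cdot,y)-cw$ there. Hence $z\in U$, and $\nabla f(z)-\nabla f(y)-c\nabla w$ is perpendicular to $R$. For $x\in R\cap U$, it follows that $D_f(x,y)=D_f(x,z)+cw(x)$, that is,

$$D(x,y)=D(x,z)+D(z,y).$$

So (19) holds, and even the Pythagorean identity does.

Nevertheless, $D$ does not admit duality for all lines. If it did, (2) and (3) would make $\nabla_1D(x,y)$ parallel to $\nabla f(x)-\nabla f(y)$. But $w(x)\nabla_1D(x,y)=\nabla f(x)-\nabla f(y)-D(x,y)\nabla w$.

**Remark 4.4** (Smoothness). Fact 2.4 holds for every Legendre function, and the proof of Proposition 2.10 works for every strictly convex Radon norm that is differentiable away from $0$. Our converse uses higher derivatives of $D$ off the diagonal. We do not know whether the planar alternative persists for distances that are merely continuous.

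Our last example shows that the local notion of rescaling in Theorem 3.1 cannot be replaced by a global one.

**Example 4.5** (A rescaling that is not global). Let $U=\,]1,+\infty[^2$ and $f(x)=h(x_1)+h(x_2)$, where $h(t)=-\sqrt{t^2-1}$ for $t\ge1$. Then $f$ is a regular Legendre function. For $\alpha,\beta>0$,

$$D_h(\cosh\alpha,\cosh\beta)=\frac{\cosh(\alpha-\beta)-1}{\sinh\beta}.$$

For $\alpha\le\beta$, this quantity is less than $1$ and has supremum $1$. For $\alpha>\beta$, it takes every positive value.

Let $O=\{(x,y)\in U\times U:x_1<y_1,\ x_2<y_2\}$. Then $D_f<1$ on the boundary of $O$ in $U\times U$, while $D_f$ takes the value $3/2$ both inside and outside $O$. Choose a smooth nondecreasing function $\chi$ that vanishes on $[0,1]$ and is positive beyond it, and put

$$D=\begin{cases}D_f+\chi\circ D_f&\text{on }O,\\ D_f&\text{elsewhere.}\end{cases}$$

Then $D$ is a rescaling of $D_f$. It increases and decreases together with $D_f$ along segments, so it is a smooth distance. By Lemma 2.6(i), it admits duality for every closed convex cone. Yet $D$ is not a function of $D_f$, because it takes two different values on $\{D_f=3/2\}$.
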